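# When low-temperature posterior means predict better than the lasso and elastic net

Claude

*Autonomous unpublished manuscript*

## Abstract

The lasso and elastic net are zero-temperature limits of Bayesian posterior means, and Michoel found in experiments that a positive temperature often predicts better. We prove that in several standard regression models with Gaussian noise, this holds whatever the signal. First, let the coefficients lie in a known polytope, such as an ℓ₁-ball. At every sufficiently small temperature T, the posterior mean under the uniform prior then has strictly smaller risk than constrained least squares, at all points of the polytope at once. This holds in sample for every injective or generic fixed design, and out of sample for Gaussian designs with any positive definite covariance and n ≥ p + 2. Second, let the predictors be independent Gaussians and let n/p tend to any positive limit. For every non-zero signal distribution with finite second moment, the Bayesian lasso and elastic net at small T have strictly smaller limiting prediction error than their optimally tuned modes. In both settings the gain is of order T log(1/T). For the penalized lasso with an arbitrary fixed design, we identify the coefficient of this term as the derivative of an expected model size with respect to signal strength, and show that it can have either sign.

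## 1 Introduction

A penalized regression estimate is the mode of a posterior distribution. For ridge regression [1], the mode equals the mean. For the lasso [2] and elastic net [3] the two differ: the mode is sparse, while the mean gives some weight to every predictor [4, 5]. Raising the posterior density to a power connects them by a path indexed by a temperature. A basic question is whether the mode, at the end of this path, is ever the best place to stop for prediction.

Michoel [6] made the path cheap to follow. His stationary phase approximation replaces the posterior mean by the solution of a set of saddle point equations, so that the temperature can be cross-validated. On drug response data, a positive temperature tended to outperform the tuned elastic net. Available theory does not explain this. The posterior at its natural temperature can contract more slowly than the lasso converges [7]. At low temperature its mean satisfies risk bounds of the same order as the lasso [8], but upper bounds do not rank two estimators. Other improvements of the lasso use refitting [9] or penalties designed from the signal distribution [10].

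The question has an older counterpart for restricted parameter spaces. Estimators taking values on the boundary are generally inadmissible [11], and certain Bayes estimators dominate maximum likelihood on sufficiently small balls [12]. On any convex set, the posterior mean under a uniform prior is at least as good as the *unconstrained* estimator [13]. We know of no earlier result in which a posterior mean dominates the *constrained* estimator on polytopes of arbitrary size and shape.

Here we compute the leading effect of the temperature on the risk and determine its sign. We start from the observation in [6, Appendix C] that the power of the temperature in the partition function depends on the number of active coefficients. This power jumps when the active set changes. Since the posterior mean is a gradient of the log-partition function, the jumps produce a term of order T log(1/T) in the risk, while everything else is O(T). The effect is related to the smoothing of thresholds by bagging [14]. The geometry is that used to compute degrees of freedom [15, 16], and the high-dimensional limit follows the cavity method [17] (see also [18, 19]).

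## 2 Analytic results

Throughout, $y=A\beta+\sigma\varepsilon$, where $A\in\mathbb R^{n\times p}$ has columns $a_j$, $\sigma>0$, and $\varepsilon\sim\mathcal N(0,I)$ is independent of $A$. For $\lambda\ge0$ and $\mu>0$, let

$$H(x)=\tfrac12\|y-Ax\|^2+\tfrac\lambda2\|x\|^2+\mu\|x\|_1. \tag{1}$$

The *mode* $\hat x$ minimizes $H$. The *posterior mean* at temperature $T>0$ is the mean of the density proportional to $e^{-H/T}$. The *saddle point estimator* of [6] solves

$$x_j=\frac{2Tu_j}{\mu^2-u_j^2},\qquad u=A^\top(y-Ax)-\lambda x,\qquad |u_j|<\mu. \tag{2}$$

Our $(\lambda,\mu,T)$ are $(2n\lambda,2n\mu,n/\tau)$ in the notation of [6]. If we write $x=x^+-x^-$, replace $\|x\|_1$ by $\sum_j(x_j^++x_j^-)$ and add the barrier $-T\sum_j\log(x_j^+x_j^-)$, then (2) is the condition for a minimum.

In the constrained problem, $H(x)=\frac12\|y-Ax\|^2$ on a polytope $K=\{x:s_1(x),\dots,s_m(x)\ge0\}$ with non-empty interior and one affine function $s_i$ per facet. The posterior mean uses the uniform prior on $K$. The saddle point estimator minimizes $H-T\sum_i\log s_i$, so it is a point on the central path of an interior point method. When we use this estimator, we assume that $K$ is simple, meaning that a face of codimension $j$ lies in exactly $j$ facets.

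We write $x_T$ for either estimator, and put

$$k=\begin{cases}1&\text{for the posterior mean,}\\2&\text{for the saddle point estimator,}\end{cases}\qquad \ell_T=T\log(1/T).$$

Call $A$ *regular* for $K$ if it is injective on $K\cap A^{-1}F$ for every proper face $F$ of $AK$. Every injective $A$ is regular. So is almost every $A$ when $p>n$: a generic matrix is either injective or onto on the direction space of each face of $K$, and it cannot be onto on a face that maps into a proper face.

**Theorem 1.** *Consider the constrained problem with $\beta\in K$, in one of two settings:*

*(a) $A\ne0$ is fixed and regular for $K$, and $\|v\|_*=\|Av\|$;*

*(b) the rows of $A$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, $n\ge p+2$, and $\|v\|_*^2=v^\top\Sigma v$.*

*Let $\hat F$ be the smallest face of $K$ containing all minimizers of $H$. As $T\to0$, uniformly in $\beta\in K$,*

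$$\mathbb E\|x_T-\beta\|_*^2=\mathbb E\|\hat x-\beta\|_*^2-G(\beta)\,\ell_T+O(T),\qquad G(\beta)\ge\frac k{\sigma^2}\,\mathbb E\operatorname{dist}_*(\beta,\operatorname{aff}\hat F)^2, \tag{3}$$

*and $\inf_KG>0$. Hence there is $T_0>0$, independent of $\beta$, such that*

$$\mathbb E\|x_T-\beta\|_*^2<\mathbb E\|\hat x-\beta\|_*^2\qquad\text{for all }\beta\in K\text{ and }0<T<T_0.$$

With $K=\{\|x\|_1\le t\}$, this applies to the lasso in its original form [2]. The ℓ₁-ball is in general not simple, but in setting (a) its central path can be defined on the simplex $\{x^\pm\ge0,\ \sum_j(x_j^++x_j^-)\le t\}$. The design $(A,-A)$ is regular for this simplex whenever $A$ is regular for the ball.

For the penalized lasso the coefficient has a different form. Let $\mathcal E=\{j:|a_j^\top(y-A\hat x)|=\mu\}$.

**Theorem 2.** *Let $\lambda=0$, and fix any $A\ne0$, $\beta$ and $\mu>0$. Put $N=2|\mathcal E|-\operatorname{rank}A_{\mathcal E}$ for the posterior mean and $N=2|\mathcal E|$ for the saddle point estimator. Then*

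$$\mathbb E\|A(x_T-\beta)\|^2=\mathbb E\|A(\hat x-\beta)\|^2-\ell_T\,\frac{d}{ds}\mathbb E_{s\beta}N\Big|_{s=1}+O(T), \tag{4}$$

*where $\mathbb E_{s\beta}$ denotes expectation when the true coefficients are $s\beta$.*

If the columns are in general position [20], then $N=k\|\hat x\|_0$ almost surely. A small temperature therefore helps if the expected number of selected variables has positive derivative in the signal strength, and hurts if this derivative is negative.

The last result concerns high dimensions, and compares $x_T$ with the best choice of penalty level.

**Theorem 3.** *Let $A$ have independent $\mathcal N(0,1/n)$ entries, with $n/p\to\delta\in(0,\infty)$ and $\sigma$ fixed. Suppose that the empirical distribution of the coordinates of $\beta$ converges, together with its second moment, to the law of a variable $B$ with $0<\mathbb EB^2<\infty$. Fix $\alpha\ge0$ and set $\lambda=\alpha\mu$.*

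*(i) For every $\mu>0$, $\|\hat x-\beta\|^2/n$ converges in probability to a constant $\mathcal R(\mu)$, and $\mathcal R$ attains its infimum on $(0,\infty)$.*

*(ii) Let $\mu$ be a minimizer. There is $\Gamma>0$ such that, for every $\epsilon>0$ and every sufficiently small fixed $T>0$, with probability tending to one,*

$$\Big|\tfrac1n\|x_T-\beta\|^2-\big(\mathcal R(\mu)-k\Gamma\ell_T\big)\Big|\le\epsilon\,\ell_T. \tag{5}$$

The quantity $\|x-\beta\|^2/n$ is the excess prediction error at a new sample. The temperature in (5) does not depend on $n$, so the error is reduced by a fixed fraction in the limit. The theorem includes the lasso with $p>n$ and exactly sparse signals. The constant $\Gamma$ is given in (15).

The proofs are in Appendices A–D.

## 3 Examples

Write $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density.

**A bounded mean.** For $A=1$ and $K=[-t,t]$, formula (10) below gives

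$$G(\beta)=k\big[(t-\beta)\varphi_\sigma(t-\beta)+(t+\beta)\varphi_\sigma(t+\beta)\big].$$

On an interval of any length, the posterior mean computed with a sufficiently understated variance thus dominates maximum likelihood. The gain is very small when $t/\sigma$ is large and $\beta$ is an endpoint.

**Shape constraints.** For fixed injective $A$, the proof of (3) also covers unbounded polyhedra, at each fixed $\beta\in K$. A small temperature therefore improves isotonic regression at every non-constant monotone signal, and non-negative least squares at every non-zero $\beta\ge0$.

**Orthonormal predictors.** If $A^\top A=I$, the derivative in (4) equals $k\sum_j\beta_j[\varphi_\sigma(\mu-\beta_j)-\varphi_\sigma(\mu+\beta_j)]$. This is positive for every $\mu>0$ and $\beta\ne0$.

**A design where temperature hurts.** Take $a_1=(1,0)^\top$, $a_2=(2,1)^\top$, $\mu=1$ and $\beta=s(8,-1)^\top$. Without noise, the lasso solution is $(1,\frac12)$ at $s=\frac12$ and $(11,0)$ at $s=2$. Both supports are stable under small changes of $y$. For small $\sigma$, the expected model size therefore has negative derivative at some $s\in(\frac12,2)$. There, every sufficiently small temperature increases the risk. Theorem 1(a) thus has no analogue for all designs at a fixed penalty.

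## 4 Conclusions

In the settings of Theorems 1 and 3, the mode is never the best predictor on the temperature path. This gives a reason to cross-validate the temperature, as proposed in [6], even when the signal is believed to be sparse. Sampling is not needed to obtain the improvement. The saddle point estimator solves a convex problem, and in Theorem 3 its leading gain is twice that of the posterior mean.

The results concern small temperatures. They do not locate the best temperature, give a universal lower bound on the gain, or show that the natural choice $T=\sigma^2$ is good. Theorem 1 requires the constraint to be correct, and Theorem 3 requires independent predictors. It remains open for which correlated designs a positive temperature improves the optimally tuned penalized lasso.

# Appendices

## A Basic results at low temperature

### A.1 A common form

We treat the constrained problem and the lasso together, by writing $H(x)=\frac12\|y-Ax\|^2+g^\top x$ on a polyhedron $K\subset\mathbb R^p$. In the constrained problem $g=0$, and $K$ is bounded or $A$ is injective. For the lasso we use the variables $(x^+,x^-)$, the orthant, the design $(A,-A)$ and $g=\mu\mathbf 1$. This gives the correct posterior for $x^+-x^-$, since a Laplace variable is a difference of independent exponential variables.

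After projecting $y$ onto the range of $A$, we may assume that $A$ maps onto $\mathbb R^n$. Put $\theta=A\beta$, $\hat\theta=A\hat x$ and $r=y-\hat\theta$. The excess energy is

$$e(x)=H(x)-\min H=\tfrac12\|Ax-\hat\theta\|^2+\Lambda(x),\qquad \Lambda(x)=(g-A^\top r)^\top(x-\hat x).$$

By optimality, $\Lambda\ge0$ on $K$. Let $\hat F$ be the face on which $\Lambda$ vanishes.

For a face $F$ of a polyhedron $P\subset\mathbb R^n$, write $\mathcal C_F$ for its normal cone and $\operatorname{ri}$ for relative interior. The *cells* $\operatorname{ri}F+\operatorname{ri}\mathcal C_F$ partition $\mathbb R^n$ up to a null set, and projection onto $P$ is affine on each. The $(n-1)$-dimensional *walls* between cells are the sets $F+\mathcal C_{F'}$, where $F$ is a facet of the face $F'$.

In the constrained problem, $\hat\theta$ is the projection of $y$ onto $P=AK$. On the cell of $F$ we have $\hat F=K\cap A^{-1}F$. For the lasso, $r$ is the projection onto $P=\{r:\max_j|a_j^\top r|\le\mu\}$ [16]. On the cell of $F$, the face $\hat F$ is a coordinate face of dimension $|\mathcal E|$, and $A\hat F=\mathcal C_F$.

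In both cases $\hat F$ is constant on each cell, and $\hat\theta\in\operatorname{ri}A\hat F=A(\operatorname{ri}\hat F)$. In particular, $\hat F$ agrees almost surely with the face in Theorem 1.

### A.2 The partition function

For the posterior mean and the saddle point estimator, respectively, define

$$\psi_T(y)=\log\int_K\exp(-e(x)/T)\,dx,\qquad N=2\dim\hat F-\dim A\hat F,$$

$$\psi_T(y)=\max_x\Big[\sum_i\log s_i(x)-e(x)/T\Big],\qquad N=2\dim\hat F.$$

Then

$$Ax_T-\hat\theta=T\nabla\psi_T,\qquad \tfrac12\|Ax_T-\hat\theta\|^2\le e(x_T)\le\max(p,m)\,T. \tag{6}$$

The identity follows by differentiation. For the inequality, the mean excess energy of a convex function under its Gibbs law is at most $pT$, and the duality gap on the central path is $mT$ [21].

Let $M$ denote a function of $y$, changing from line to line, that is a constant times a product of powers of $1+\|y\|$ and of finitely many factors $1+1/|f(y)|$, with each $f$ affine and non-zero. Then $\log M$ has all Gaussian moments.

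**Lemma 1.** *For $0<T\le1$ and almost every $y$,*

$$\big|\psi_T-(p-N/2)\log T\big|\le\log M.$$

*Proof.* Fix a cell, and let $I$ index the facets of $K$ containing $\hat F$. We use three facts.

1. $\|x\|\le M(1+e(x))$ on $K$.
2. Some minimizer $x^*$ has $s_i(x^*)\ge1/M$ for all $i\notin I$.
3. $s_i\le M\Lambda$ on $K$ for all $i\in I$.

The first is immediate in each of our cases. For the second, maximize $\min(1,\min_{i\notin I}s_i(x))$ over $x\in\hat F$ with $Ax=\hat\theta$. This is a linear program whose right-hand side is affine in $y$, so its value is a minimum of finitely many affine functions of $y$. The value is positive on the cell because $\hat\theta\in A(\operatorname{ri}\hat F)$. For the third, $\Lambda$ exposes exactly $\hat F$, so $\Lambda=\sum_{i\in I}\nu_is_i$ with all $\nu_i>0$. Apply the same argument to the largest possible value of $\min(1,\min_i\nu_i)$.

Let $V$ be the direction space of $\hat F$. Decompose $x-x^*=h_0+h_1+h_2$ orthogonally, with $h_0\in V\cap\ker A$, $h_1$ in the complement of this space in $V$, and $h_2\in V^\perp$. If $e(x)\le T$, facts 1 and 3 and the bound $\|A(x-x^*)\|^2\le2T$ give

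$$\|h_0\|\le M,\qquad\|h_1\|\le M\sqrt T,\qquad\|h_2\|\le MT.$$

Hence $\operatorname{vol}\{e\le T\}\le MT^{p-N/2}$. By convexity, $\operatorname{vol}\{e\le jT\}\le j^p\operatorname{vol}\{e\le T\}$ for $j\ge1$. Summing over $j$ gives the upper bound for the integral.

For the lower bound, fix a closed ball in the interior of $K$. Put $\omega=T/M$, with $M\ge2$ and $M\ge e$ on this ball. Consider the points

$$(1-\omega)(x^*+h_0+h_1)+\omega z,\qquad\|h_0\|\le1/M,\quad\|h_1\|\le\sqrt T/M,\quad z\text{ in the ball}.$$

For suitable $M$, they lie in $K$ by fact 2 and have $e\le2T$ by convexity. They fill a volume of at least $T^{p-N/2}/M$.

For the saddle point estimator, $|I|=p-N/2$ since $K$ is simple. The point above with $h_0=h_1=0$ gives the lower bound. For the upper bound, use $s_i\le Me$ for $i\in I$ and $s_i\le M(1+e)$ otherwise, and maximize over $e\ge0$. ∎

### A.3 Reduction to the walls

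Let $\varphi$ be the density of $y$. Orient each wall $W$ by a unit normal $\nu$, and let $[N]_W$ be the jump of $N$ in that direction. For a Lipschitz vector field $X$, (6) and integration by parts give

$$\mathbb E\langle X,Ax_T-\hat\theta\rangle=-T\int\psi_T\operatorname{div}(\varphi X).$$

Insert Lemma 1 and apply the divergence theorem on each cell. The constant $p\log T$ contributes nothing, so

$$\Big|\mathbb E\langle X,Ax_T-\hat\theta\rangle-\frac{\ell_T}2\sum_W[N]_W\int_W\langle X,\nu\rangle\varphi\Big|\le T\int\log M\,|\operatorname{div}(\varphi X)|. \tag{7}$$

Take $X=\hat\theta-\theta$, expand the square and use (6) for the quadratic term. Uniformly for bounded $\theta$,

$$\mathbb E\|Ax_T-\theta\|^2-\mathbb E\|\hat\theta-\theta\|^2=\ell_T\sum_W[N]_W\int_W\langle\hat\theta-\theta,\nu\rangle\varphi+O(T). \tag{8}$$

## B Proofs of Theorems 1 and 2

### B.1 Fixed design

By regularity, $N=k\dim F$ on the cell of a proper face $F$ of $AK$. In the interior of $AK$, $N=kn+2(p-n)$. Orient the wall $F+\mathcal C_{F'}$ from the cell of $F$ to that of $F'$. Its jump is then a number $j_F\ge k$ that depends only on $F$. It equals $k+2(p-n)$ if $F$ is a facet of $AK$, and $k$ otherwise.

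Let $\theta+c_F$ be the point of $\operatorname{aff}F$ nearest to $\theta$. On the walls just described, $\nu$ is orthogonal to $F$, so $\langle\hat\theta-\theta,\nu\rangle=\langle c_F,\nu\rangle$. The remaining walls of the cell of $F$ have normals parallel to $F$, so the constant field $c_F$ has no flux through them. Therefore

$$\sum_{F'}\int_{F+\mathcal C_{F'}}\langle\hat\theta-\theta,\nu\rangle\varphi=\int_{F+\mathcal C_F}\langle c_F,\nabla\varphi\rangle=-\frac1{\sigma^2}\mathbb E\big[\langle c_F,y-\theta\rangle;\ y\in F+\mathcal C_F\big]. \tag{9}$$

On this cell, $\langle c_F,y-\theta\rangle=\|c_F\|^2+\langle\hat\theta-\theta,r\rangle$. Writing $F$ now for the random face $A\hat F$, (8) and (9) give the expansion with

$$G(\beta)=\sigma^{-2}\,\mathbb E\Big[j_F\big(\|c_F\|^2+\langle\hat\theta-\theta,r\rangle\big)\Big]. \tag{10}$$

Since $\theta\in AK$ and $\hat\theta$ is the projection of $y$, we have $\langle\hat\theta-\theta,r\rangle\ge0$. This proves (3).

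Keeping only the vertices $v$ of $AK$ gives $G(\beta)\ge\sigma^{-2}\sum_v\|v-\theta\|^2\,\mathbb P(\hat\theta=v)$. There are at least two vertices, and each has positive probability. This lower bound is thus positive and continuous on the compact set $K$. ∎

### B.2 Gaussian design

A linear change of coefficients reduces the problem to $\Sigma=I$. Put $C=A^\top A$ and $w=A^\top y$. Given $A$, (6) reads $x_T-\hat x=T\nabla_w\psi_T$. The cells in $w$ are $\{Cx+u:x\in\operatorname{ri}F,\ u\in\operatorname{ri}\mathcal C_F\}$, indexed by the faces $F$ of $K$, and $N=k\dim F$ on them.

We first check that the remainders can be averaged over $A$. On each cell, $\hat x$ and $w-C\hat x$ are rational in $(A,y)$. The margins in facts 2 and 3 are minima of fixed affine functions of these two vectors. The other constants in Lemma 1 are polynomial in $\|A\|$, $\|C^{-1}\|$ and $\|y\|$. So Lemma 1 holds with $1+\|A\|+\|y\|$ in place of $1+\|y\|$, and with the functions $f$ replaced by non-zero polynomials in $(A,y)$. By [22], $\log M$ has all moments. The bounds are uniform in $\beta\in K$, since the densities of $(A,y)$ are dominated by a multiple of one Gaussian density.

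The integration by parts in $w$ produces a weight bounded by a constant times $\|C^{-1}\|+\|C^{-1}\|^{1/2}\|\varepsilon\|$. For $n\ge p+2$ this has a moment of order $5/4$, so Hölder's inequality applies. Also, $\mathbb E\|x_T-\hat x\|^2=O(T\,\mathbb E\|C^{-1}\|)$ by (6).

Now translate so that $\beta=0$. The argument of A.3 gives the expansion with $G=-k\sum_F\mathbb E\Phi_F$. Here $\Phi_F$ is the outward flux of $\hat x$, weighted by the conditional density of $w$, through the walls of the cell of $F$ on which $u\in\partial\mathcal C_F$.

Fix a proper face $F$, with direction space $V$. Let $c\in V^\perp$ be the point of $\operatorname{aff}F$ nearest to $0$, and put $s^2=\sigma^2+\|c\|^2$. Split $A=(A_1,A_2)$ and $w=(w_1,w_2)$ along $V\oplus V^\perp$. With $A_1^+$ the pseudoinverse, define

$$\xi=y-A_2c,\quad v=A_1^+\xi,\quad r=\xi-A_1v,\quad u=A_2^\top r,\quad Q=A_1^+A_2,\quad S=A_2^\top(I-A_1A_1^+)A_2.$$

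Up to a null set, the cell is the event $\{c+v\in F,\ u\in\mathcal C_F\}$, and on it $\hat x=c+v$. Given $A$, the vectors $v$ and $u$ are independent affine coordinates for $w$, and

$$u=w_2-Q^\top w_1-Sc\sim\mathcal N(-Sc,\sigma^2S).$$

Moving $w$ with velocity $\hat x$ moves $u$ with velocity $c-Q^\top v$. The divergence theorem in $u$ gives

$$-\mathbb E\Phi_F=\sigma^{-2}\,\mathbb E\big[(c-Q^\top v)^\top(S^{-1}u+c);\ c+v\in F,\ u\in\mathcal C_F\big].$$

The pairs $(v,Q)$ and $(u,S)$ are independent. Indeed, given $A_1$, they depend on the projections of $(A_2,y)$ onto the range of $A_1$ and onto its complement, and the conditional law of $(u,S)$ does not depend on $A_1$.

Given $(A_1,\xi)$, the rows of $A_2$ are independent with laws $\mathcal N(-\xi_ic/s^2,\ I-cc^\top/s^2)$. Hence $\mathbb E[Q^\top v\mid A_1,\xi]=-c\|v\|^2/s^2$, and

$$-\mathbb E\Phi_F=\mathbb E\big[1+\|v\|^2/s^2;\ c+v\in F\big]\,f'(0),\qquad f(t)=\mathbb P(u+tc\in\mathcal C_F).$$

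Here we identified $f'(0)=\sigma^{-2}\mathbb E[c^\top(S^{-1}u+c);u\in\mathcal C_F]$ by conditioning on $A$.

We now compute $f'(0)$ again, conditioning instead on $(A_1,\xi)$. Then $u$ is Gaussian with mean $-\|r\|^2c/s^2$ and covariance $\|r\|^2(I-cc^\top/s^2)$, so

$$f'(0)=\sigma^{-2}\,\mathbb E\big[\|c\|^2+s^2c^\top u/\|r\|^2;\ u\in\mathcal C_F\big].$$

Both differentiations are justified because $\|S^{-1/2}\|$ and $1/\|r\|$ are integrable. Since $0\in K$, we have $c^\top u\ge0$ on $\mathcal C_F$. Therefore

$$-\mathbb E\Phi_F\ge\sigma^{-2}\|c\|^2\,\mathbb P(\hat F=F).$$

Summing over $F$ proves (3). Uniform positivity follows from the vertices, as in B.1. ∎

### B.3 Proof of Theorem 2

The index $N$ of A.2 is the one in the theorem. On a wall $F+\mathcal C_{F'}$, the lasso fit $\hat\theta$ lies in $\mathcal C_{F'}$, so $\langle\hat\theta,\nu\rangle=0$. The sum in (8) is therefore

$$-\sum_W[N]_W\int_W\langle\theta,\nu\rangle\varphi=\int N\langle\theta,\nabla\varphi\rangle=-\frac d{ds}\mathbb E_{s\beta}N\Big|_{s=1}.\qquad∎$$

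## C Analytic results for one predictor

For $b>0$, let $\eta_T(z)$ be the estimator $x_T$ for the energy $\frac b2(z-x)^2+\frac\lambda2x^2+\mu|x|$, and let $\eta_0$ be the mode. These functions are odd, non-decreasing and 1-Lipschitz. With $\kappa=\mu/b$ and $\alpha=\lambda/\mu$,

$$\eta_0(z)=\frac{\operatorname{sgn}(z)(|z|-\kappa)_+}{1+\alpha\kappa}.$$

Let $z=B+\gamma Z$, with $Z$ standard normal and independent of $B$. Define

$$m_T(\gamma,b)=\mathbb E(\eta_T(z)-B)^2,\qquad d_T(\gamma,b)=\mathbb E\eta_T'(z)=\mathbb E[Z\eta_T(z)]/\gamma.$$

We study the positive solutions $(\gamma,b)$ of

$$\delta(\gamma^2-\sigma^2)=m_T(\gamma,b),\qquad\delta(1-b)=d_T(\gamma,b). \tag{11}$$

**Lemma 2.** *Uniformly for $(\gamma,b)$ in compact subsets of $(0,\infty)^2$,*

$$m_T=m_0-\frac{kJ}b\,\ell_T+O(T),\qquad d_T=d_0+O(\ell_T),$$

*where*

$$J=\mathbb E\big[B\{\varphi_\gamma(\kappa-B)-\varphi_\gamma(\kappa+B)\}\big]>0. \tag{12}$$

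*Proof.* Rescaling $x$ by $\mu/(b+\lambda)$ gives a lasso with design and penalty equal to one, response $z/\kappa$ and temperature $T(b+\lambda)/\mu^2$. By (6), $(\eta_T-\eta_0)^2=O(T)$ and $\eta_T-\eta_0=(T/b)\,\partial_z\psi$. By Lemma 1, up to a term independent of $z$,

$$\psi=\tfrac k2\log(1/T)\,\mathbf 1_{|z|>\kappa}+O\big(1+\big|\log\big||z|-\kappa\big|\big|\big).$$

Condition on $B$ and integrate by parts as in (7), with $X=\eta_0-B$ and with $X=(z-B)/\gamma^2$. The remainders are $O(T(1+|B|)\log(2+|B|))$, which can be averaged over $B$. The formulas follow from $\eta_0(\pm\kappa)=0$. The integrand in (12) is positive whenever $B\ne0$. ∎

**Lemma 3.**

*(i) Fix $\mu$ and $\bar\gamma$. On solutions of (11) with $\gamma\le\bar\gamma$, $b$ is bounded away from zero, uniformly in $\lambda\ge0$ and $T\in[0,1]$.*

*(ii) At $T=0$, (11) has at most one solution, and its Jacobian there is invertible.*

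*(iii) Fix $\alpha$ and $T=0$. As $\mu$ ranges over $(0,\infty)$, the solution $\gamma$ attains a minimum, and $\partial_bm_0=0$ at every minimizer.*

*Proof.* (i) Suppose $b|z|\le\mu/2$. The scalar posterior then has second moment at most $8T^2/\mu^2$, by integration by parts. Since $\eta_T'$ is $b/T$ times its variance, $|\eta_T(z)|\le8b|z|/\mu^2$. The same bound holds for the saddle point estimator by (2), and for the mode. Also $|\eta_T(z)|\le|z|$ for all $z$. Thus $d_T\to0$ uniformly as $b\to0$ with $\sigma\le\gamma\le\bar\gamma$, which is incompatible with (11).

(ii) We use the scalar potential of [23]. With $\omega=b\gamma$ and $\rho(x)=\frac\lambda2x^2+\mu|x|$, set

$$\Psi(\gamma,\omega)=\frac\omega2\Big(\gamma+\frac{\sigma^2}\gamma\Big)-\frac{\omega^2}2+\frac1\delta\,\mathbb E\min_h\Big[\frac{\omega h^2}{2\gamma}-\omega Zh+\rho(B+h)\Big].$$

Put $E_1=\gamma^2-\sigma^2-m_0/\delta$ and $E_2=1-b-d_0/\delta$, which are continuously differentiable. Then $\Psi_\gamma=\omega E_1/(2\gamma^2)$ and $\Psi_\omega=\gamma E_2-E_1/(2\gamma)$, so the solutions of (11) are the critical points of $\Psi$. The bracket is jointly convex in $(h,\gamma)$ and affine in $\omega$. Hence $\Psi_{\gamma\gamma}>0$ and $\Psi_{\omega\omega}<0$. There is at most one critical point, and its Hessian has negative determinant.

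(iii) For fixed $\alpha$, $m_0$ is a continuous function $m(\gamma,\kappa)$ of $\gamma>0$ and $\kappa\in[0,\infty]$. Let $\gamma_*$ be the least $\gamma\ge\sigma$ with $\delta(\gamma^2-\sigma^2)\ge\min_\kappa m(\gamma,\kappa)$. Equality holds at $\gamma_*$, and every solution of (11) has $\gamma\ge\gamma_*$. Let $\kappa_*$ minimize $m(\gamma_*,\cdot)$.

We have $\kappa_*>0$, because $\partial_\kappa m(\gamma,0)=-2\gamma\,\mathbb E[Z(\operatorname{sgn}z+\alpha z)]<0$.

To see that $\kappa_*<\infty$, symmetrize $B$, which leaves $m$ unchanged. Put $U=(1+\alpha\kappa)\eta_0(z)$ and $f(\kappa)=\mathbb E[U^2-2BU]$. Then $m-\mathbb EB^2\le f/(1+\alpha\kappa)$ and $f(\infty)=0$. Choose $a>0$ with $\mathbb P(B>2a)>0$. We have

$$\tfrac14f'(\kappa)=\mathbb E[\kappa-\gamma Z;\ z>\kappa]\ge a\,\mathbb P(B>2a)\,\mathbb P(\kappa-2a<\gamma Z<\kappa-a)-\mathbb E(\gamma Z-\kappa)_+.$$

This is positive for large $\kappa$. For such $\kappa$, $f<0$ and hence $m<\mathbb EB^2=m(\gamma,\infty)$.

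On $|z|>\kappa$, $\partial_\kappa\eta_0$ is a constant multiple of $z-\eta_0$. Stationarity at $\kappa_*$ thus gives $\mathbb E[(\eta_0-B)(z-\eta_0);|z|>\kappa_*]=0$. Consequently,

$$m(\gamma_*,\kappa_*)=\gamma_*^2d_0+\mathbb E[Bz;\ |z|\le\kappa_*]\ge\gamma_*^2d_0.$$

Hence $d_0<\delta$. The choice $b=1-d_0/\delta$ and $\mu=b\kappa_*$ attains $\gamma_*$. Conversely, any solution with $\gamma=\gamma_*$ has a threshold that minimizes $m(\gamma_*,\cdot)$, so $\partial_bm_0=0$ there. ∎

## D Proof of Theorem 3

Write $x_0=\hat x$.

**Proposition 1.** *Under the assumptions on $A$ and $\beta$ in Theorem 3, fix $\mu>0$. There is $\bar\gamma$ such that the following holds for all $\lambda\ge0$ and $T\in[0,1]$. Every subsequence has a further subsequence along which $\|x_T-\beta\|^2/n\to\gamma^2-\sigma^2$ in probability, for a solution $(\gamma,b)$ of (11) with $\gamma\le\bar\gamma$.*

We prove this in D.1–D.3. The letter $L$ denotes constants independent of $n$.

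### D.1 Preliminary bounds

Gaussian singular value bounds and a union bound give $\epsilon_0>0$ and an event $\Omega$, of probability tending to one, on which $\|A\|\le L$, $\|\varepsilon\|\le2\sqrt n$, and $\|Av\|\ge\|v\|/2$ for all $\epsilon_0n$-sparse $v$. On $\Omega$,

$$\|v\|\le L\big(\|Av\|+\|v_{S^c}\|\big)\qquad\text{for all }v\text{ and }|S|\le\epsilon_0n. \tag{13}$$

Taking $S$ to index the largest coordinates gives $\|v\|\le L(\|Av\|+\|v\|_1/\sqrt n)$. Hence $\|x\|\le L\sqrt n\,(1+H(x)/n)$ for all $x$. As in (6), $H(x_T)\le\frac12\|y\|^2+2pT$. This provides $\bar\gamma$, independently of $\lambda$ and $T$.

### D.2 The case λ > 0

Let $\rho$ be $\frac\lambda2x^2$ plus an even convex Lipschitz function, and fix $t>0$. Put $h=x-\beta$ and $r=\sigma\varepsilon-Ah$. Let $\langle\cdot\rangle$ denote expectation under

$$\pi\propto\exp\Big(-\frac1t\Big[\tfrac12\|r\|^2+\sum_j\rho(\beta_j+h_j)\Big]\Big).$$

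This law is $\lambda/t$-strongly log-concave, and $\langle\|h\|^2+\|r\|^2\rangle\le Ln$ on $\Omega$. If $\pi'\propto e^{-\Delta}\pi$ is also $\lambda/t$-strongly log-concave, the logarithmic Sobolev and transport inequalities [24] give

$$W_2(\pi,\pi')^2\le L\langle\|\nabla\Delta\|^2\rangle. \tag{14}$$

Define $q=\|\langle h\rangle\|^2/n$ and $v=\langle\|h-\langle h\rangle\|^2\rangle/n$. Define $\tilde q$ and $\tilde v$ in the same way from $r$. By (14), on $\Omega$ these four quantities are bounded, $L/\sqrt n$-Lipschitz functions of $(\sqrt nA,\varepsilon)$. By Lipschitz extension and Gaussian concentration, they converge in probability to constants along a further subsequence. We use the same letters for the limits.

*Removing a column.* Choose $j$ uniformly at random. Let $\pi^j$ be obtained by replacing $r$ with $r^j=r+a_jh_j$, so that $\pi^j$ is independent of $a_j$. Here $\|\nabla\Delta\|\le L(|h_j|+|a_j^\top r|)$, whose mean square, averaged over $j$, is bounded on $\Omega$. By (14), the four quantities have the same limits under $\pi^j$.

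The marginal density of $h_j$ under $\pi$ is proportional to $\exp(-[\rho(\beta_j+s)+\phi(s)]/t)$, where

$$\phi(s)=\tfrac12\|a_j\|^2s^2-\zeta s-t\log\big\langle e^{s\,a_j^\top\dot r/t}\big\rangle_j,\qquad\zeta=a_j^\top\langle r^j\rangle_j,\qquad\dot r=r^j-\langle r^j\rangle_j.$$

The function $\phi$ is convex by Prékopa's theorem. The pair $(\beta_j,\zeta)$ converges in law to $(B,\sqrt{\tilde q}\,Z)$. The first two moments in $a_j$ of the average inside the logarithm are

$$\big\langle e^{s^2\|\dot r\|^2/(2nt^2)}\big\rangle_j\quad\text{and}\quad\big\langle e^{s^2\|\dot r+\dot r'\|^2/(2nt^2)}\big\rangle_j,$$

where $\dot r'$ is an independent copy. Both norms have sub-Gaussian fluctuations of order one, by strong log-concavity. The moments therefore tend to $e^{s^2\tilde v/(2t^2)}$ and its square. Hence $\phi(s)+\zeta s\to bs^2/2$ in probability for each $s$, with $b=1-\tilde v/t$.

Pointwise convergence of convex functions is locally uniform, and $\rho$ is strongly convex. So the mean and variance of $h_j$ converge in law to those of the density proportional to

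$$\exp\big(-[\rho(B+s)+bs^2/2-\sqrt{\tilde q}\,Zs]/t\big).$$

The variance of $h_j$ is at most $t/\lambda$. Also $\langle h_j\rangle^2\le L(1+\beta_j^2+\zeta^2)$, which is uniformly integrable on $\Omega$. Therefore $\delta q$ is the expected squared mean of this density, and $\delta v$ is its expected variance.

*Removing a row.* Choose $i$ uniformly at random, and let $\pi^i$ be obtained by deleting the term $r_i^2$. Now $\|\nabla\Delta\|\le L|r_i|$, so $q$ and $v$ again keep their limits. The same two-moment calculation shows that, under $\pi^i$, $r_i$ is asymptotically $\mathcal N(\zeta',v)$. Its mean $\zeta'$ converges in law to $\mathcal N(0,\gamma^2)$, where $\gamma^2=\sigma^2+q$.

Restoring the factor $e^{-r_i^2/(2t)}$ gives limiting mean $\zeta't/(t+v)$ and variance $tv/(t+v)$. This factor decreases in $r_i^2$, so $\langle r_i^2\rangle\le\langle r_i^2\rangle_i\le\zeta'^2+L$ on $\Omega$, which gives uniform integrability. Thus

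$$\tilde v=\frac{tv}{t+v},\qquad b=\frac t{t+v}>0,\qquad\tilde q=b^2\gamma^2.$$

Let $\eta(z)$ be the mean of the density proportional to $\exp(-[\frac b2(z-x)^2+\rho(x)]/t)$. Its variance is $t\eta'(z)/b$. The column identities become $\delta q=\mathbb E(\eta-B)^2$ and $\delta(1-b)=\mathbb E\eta'$, evaluated at $B+\gamma Z$. With $t=T$ and the elastic net penalty, this is (11) for the posterior mean.

The mode and the saddle point estimator minimize energies of the form considered here. For the latter, $\mu|x|$ is replaced by

$$\rho_T(x)=\min_{x^+-x^-=x}\big[\mu(x^++x^-)-T\log(x^+x^-)\big],$$

which is even, convex and $\mu$-Lipschitz. The squared distance from $\langle x\rangle$ to the minimizer is at most $2pt/\lambda$, and its scalar counterpart is at most $2t/\lambda$. Moreover $v\le t/(\delta\lambda)$, so $b$ stays away from zero. Letting $t\to0$ along a diagonal subsequence proves (11) for both estimators.

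### D.3 The case λ = 0

For the mode we use the theorem of Bayati and Montanari [25]. Under our assumptions, it states that $\|\hat x-\beta\|^2/p$ converges to $m_0(\gamma,b)$, for a solution of (11) with $T=\lambda=0$.

For fixed $T>0$, write $x_T^\lambda$ to show the dependence on $\lambda$. It suffices to prove that on $\Omega$, for small $\lambda$ and large $n$,

$$\|x_T^\lambda-x_T^0\|\le L\big(1+\sqrt{\lambda n}\big),$$

with $L$ independent of $\lambda$. We can then let $\lambda\to0$ in D.2, using Lemma 3(i) and the continuity of (11).

We use the following consequence of (13). If $f''$ is continuous and positive, then $A^\top A+\operatorname{diag}(f''(x_j))$ is bounded below by a positive constant on each ball $\|x\|\le R\sqrt n$. Indeed, at most $\epsilon_0n$ coordinates of such an $x$ exceed $R/\sqrt{\epsilon_0}$ in absolute value.

By (2), $\rho_T''$ is continuous and positive. Both saddle point estimators lie in such a ball, so their distance is at most $L\lambda\sqrt n$.

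For the posterior $\pi_0$ at $\lambda=0$, choose a constant $a>0$ with $aAA^\top\preceq(T/2)I$ on $\Omega$. Then $\pi_0$ is the $x$-marginal of the joint density proportional to

$$e^{-\mu\|x\|_1/T}\;\mathcal N(x';x,aI)\;\mathcal N(y;Ax',TI-aAA^\top).$$

Given $x'$, the coordinates of $x$ are independent and $1/a$-strongly log-concave. Their means are 1-Lipschitz functions of $x_j'$. Their variances equal $a[1-(\mu/T)\operatorname{Cov}(x_j,\operatorname{sgn}x_j\mid x')]$, which is less than $a$. The potential of the $x'$-marginal therefore has Hessian at least $A^\top A/T+\operatorname{diag}(f''(x_j'))$, where $f''=1/a-\operatorname{Var}(x_j\mid x')/a^2>0$.

By convexity, $\int e^{(H-\min H)/(2T)}d\pi_0\le2^p$. Also, $x'$ given $x$ is Gaussian with mean $x+aA^\top(y-Ax)/T$ and covariance at most $aI$. Together with D.1, this shows that $\|x\|$ and $\|x'\|$ are at most $L\sqrt n$ except with probability $e^{-n}$. The law of $x'$ restricted to this ball is strongly log-concave. Concentration for $x'$, and then for $x$ given $x'$, shows that for each unit vector $u$ there is $m_u$ with

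$$\pi_0\big(|u^\top x-m_u|>s\big)\le4e^{-s^2/L}+e^{-n}.$$

The posterior at $\lambda$ satisfies $\pi_\lambda\le2e^{L\lambda n}\pi_0$. For small $\lambda$, both laws therefore put mass at least $3/4$ on $|u^\top x-m_u|\le L(1+\sqrt{\lambda n})$. Both are log-concave, so by Borell's lemma their means of $u^\top x$ are within $L(1+\sqrt{\lambda n})$ of $m_u$. Taking the supremum over $u$ completes the proof of Proposition 1. ∎

### D.4 Expansion at the optimal penalty

Part (i) of Theorem 3 follows from Proposition 1 and Lemma 3(ii)–(iii). Fix a minimizing $\mu$, and let $(\gamma_0,b_0)$ be the solution of (11) at $T=0$.

By Lemma 3(i), all solutions supplied by Proposition 1 lie in one compact subset of $(0,\infty)^2$. By Lemma 2, those at temperature $T$ satisfy the zero-temperature equations up to $O(\ell_T)$. Uniqueness and invertibility of the Jacobian then give $|\gamma-\gamma_0|+|b-b_0|=O(\ell_T)$, uniformly over these solutions.

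Since $\partial_bm_0=0$ at $(\gamma_0,b_0)$, the first equation of (11) yields

$$\big(\delta-\partial_{\gamma^2}m_0\big)(\gamma^2-\gamma_0^2)=-\frac{kJ}{b_0}\,\ell_T+o(\ell_T).$$

By the heat equation, with $\eta_0''$ understood as a measure,

$$\partial_{\gamma^2}m_0=\mathbb E\big[\eta_0'^2+(\eta_0-B)\eta_0''\big]=\frac{\delta(1-b_0)-J}{1+\alpha\kappa}<\delta.$$

Hence $\gamma^2=\gamma_0^2-k\Gamma\ell_T+o(\ell_T)$, where

$$\Gamma=\frac{J}{b_0}\Big(\delta-\frac{\delta(1-b_0)-J}{1+\alpha\kappa}\Big)^{-1}>0, \tag{15}$$

and $J$ and $\kappa$ are evaluated at $(\gamma_0,b_0)$. This holds uniformly over all subsequential limits, which proves (5). ∎
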